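\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{How many points per curve does a functional depth need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Nieto-Reyes--Battey definition of functional depth asks for both distance invariance and robustness. We determine how densely curves must be recorded if the two are to hold together in the $\mathbb{L}_2$ metric. First, an isometry invariant functional that is continuous in the Wasserstein metric of order $2m$ is identified by $m$ points per curve if and only if it depends on the distribution only through $y\mapsto\EE\|X-y\|^{2m}$. Next, consider $n$ random functions on $[0,1]^d$ whose Sobolev norm of integer order $\beta>d/2$ has tails of order at most $\exp(-cr^\gamma)$, $\gamma>1$, and put $\kappa=\beta/d+2-2/\gamma$. Every non-trivial invariant depth with bounded influence has, for infinitely many $m$, a minimax error of at least $m^{-(\kappa+o(1))m}$, however large $n$ is. Neither linearity nor differentiability is assumed. Finally, we construct a depth that has five of the six defining properties on distributions whose atoms have mass below one half. From uniformly placed points with Gaussian noise of known variance, its values at smooth curves are estimated locally uniformly with error $O(n^{-1/2})+m^{-(\kappa-o(1))m}$. The sharp threshold for root-$n$ estimation of a robust invariant depth is therefore $\log n/(2\kappa\log\log n)$ points per curve.
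\end{abstract}

\section{Introduction}

A statistical depth orders curves from the most central to the most outlying. Nieto-Reyes and Battey (2016) defined depth for functional data through six properties. The first is invariance under maps that preserve distances up to a factor. The last is continuity in the distribution, which serves two purposes. It makes the depth robust, and it ensures that a depth computed from reconstructed curves is consistent whenever the reconstruction recovers the underlying distribution. This leaves open what the guarantee costs. How many points must be recorded on each curve, and can a well chosen depth manage with fewer than another?

The main contribution of this work is an answer, in the $\mathbb{L}_2$ metric, that covers all invariant depths with bounded influence at once. For random functions on $[0,1]^d$ with integer Sobolev smoothness $\beta>d/2$ and tail exponent $\gamma>1$, the critical number of points per curve in a sample of $n$ curves is
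\begin{equation}\label{eq:threshold}
m^*_n=\frac{1}{2\kappa}\,\frac{\log n}{\log\log n},\qquad \kappa=\frac{\beta}{d}+2-\frac{2}{\gamma}.
\end{equation}
With $(1-\epsilon)m_n^*$ points, no non-trivial depth of this kind can be estimated at the root-$n$ rate, by any method. With $(1+\epsilon)m_n^*$ uniformly placed points and Gaussian noise of known variance, an explicit one can, locally uniformly among distributions whose atoms have mass below one half. The threshold comes from asking for invariance and robustness together. Either property alone is compatible with one point per curve.

We also describe exactly what is available when the number $m$ of points is fixed. Under a continuity condition that admits moments, the invariant functionals identified by the data are precisely the functions of $y\mapsto\EE\|X-y\|^{2m}$. Neither this result nor the lower bound uses the ordering properties of depth, so both apply to equivariant measures of location and dispersion as well.

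Section \ref{sec:background} reviews earlier work and fixes the framework. Section \ref{sec:lower} states and discusses the characterisation and the lower bound. Section \ref{sec:upper} constructs the depth that attains the threshold and compares it with other proposals. Proofs are collected in Section \ref{sec:proofs}.

\section{Background and notation}\label{sec:background}

\subsection{Earlier work and a heuristic explanation}

Gijbels and Nagy (2017) showed that several of the six properties are very demanding. Nieto-Reyes and Battey (2021) built a depth from the distance to a centre, a form that we adopt in Section \ref{sec:upper}. Nagy, Gijbels and Hlubinka (2016) and Nagy and Ferraty (2019) studied the convergence of depths computed from increasingly dense observations, and Sguera and L\'opez-Pintado (2021) proposed a depth for sparse data.

Transitions between sparse and dense designs have been studied one target at a time. Examples are principal components (Hall, M\"uller and Wang, 2006), the mean function (Cai and Yuan, 2011) and penalised M-estimators of location (Kalogridis, Nagy and Cavazzutti, 2026). The closest negative result is due to Zhu and Wang (2023), who explain why equality of entire distributions cannot be tested from sparse data. Failure to identify the whole distribution does not, however, decide whether a given summary of it is identified. We know of no earlier lower bound for a class of depths specified only by axioms.

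The link between indistinguishable distributions and polynomial approximation is familiar from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Here it arises as follows. Suppose, heuristically, that the depth of a fixed curve is $\int f\,dP$. Among $m+1$ bumps with disjoint supports, one is missed by any $m$ points. Identifiability therefore forces the mixed derivative of $f$ along the bumps to vanish. By invariance, the same is true after rotating the bumps in a fixed plane. The highest Fourier coefficient in the angle of rotation is a power of the Cauchy--Riemann operator, and this makes $f$ a polynomial on the plane. A bounded non-constant function is not a polynomial, and Bernstein's inequality limits how nearly it can be one. The proofs make this quantitative and remove the assumption of linearity in $P$.

\subsection{The framework}

Let $\cV=[0,1]^d$, let $\HH=\mathbb{L}_2(\cV)$ with norm $\|\cdot\|$, and let $\cP$ be the set of Borel probability measures, or laws, on $\HH$. It carries the weak topology, metrised by the bounded Lipschitz distance $d_{BL}$. We write $fP$ for the image of $P$ under a map $f$, and $\|\mu\|_{TV}=|\mu|(\HH)$.

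For a depth $D(x,P)$, the properties of Nieto-Reyes and Battey (2016) are, in brief, the following.
\begin{itemize}\itemsep0pt
\item[P-1.] $D(f(x),fP)=D(x,P)$ if $f:\HH\to\HH$ multiplies all distances by the same positive constant.
\item[P-2.] A unique centre of symmetry is a deepest point. We use central symmetry.
\item[P-3.] If $z$ is deepest, then $D(x,P)<D(y,P)<D(z,P)$ whenever $\|y-z\|$ and $\|y-x\|$ are positive and smaller than $\|x-z\|$.
\item[P-4.] $D$ is upper semi-continuous in $x$.
\item[P-5.] Shrinking all curves over a region where they vary little strictly raises the depth of the non-deepest elements of their convex hull.
\item[P-6.] $D$ is weakly continuous in $P$.
\end{itemize}

Fix an integer $\beta>d/2$ and let $\WW$ be the Sobolev space of functions on $\cV$ with square integrable derivatives up to order $\beta$. It embeds in the continuous functions, and its closed balls are compact in $\HH$. Set $\|y\|_\WW=\infty$ for $y\notin\WW$. For fixed $\gamma>1$ and $B>0$, the model is the weakly compact set
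\[
\cM=\Bigl\{P\in\cP:\int w\,dP\le2\Bigr\},\qquad w(y)=\exp\{(\|y\|_\WW/B)^\gamma\}.
\]
Gaussian tails correspond to $\gamma=2$. The data are
\begin{equation}\label{eq:data}
(V_{ij},Y_{ij}),\qquad Y_{ij}=X_i(V_{ij})+\sigma\xi_{ij},\qquad i\le n,\ j\le m,
\end{equation}
where $X_i\sim P$, $V_{ij}$ is uniform on $\cV$, $\xi_{ij}$ is standard normal, all these are independent, and $\sigma\ge0$ is known. The minimax risk of a real functional $T$ over $\cK\subset\cM$ is
\[
\cR_{n,m}(T,\cK)=\inf_{\widehat T}\sup_{P\in\cK}\EE_P|\widehat T-T(P)|.
\]
For laws carried by $\WW$, we write $P\sim_mQ$ if $(X(v_1),\dots,X(v_m))$ has the same distribution under both, for all $v_1,\dots,v_m\in\cV$. Such laws generate identically distributed data.

\section{The information that an invariant depth requires}\label{sec:lower}

Fix a curve $x\in\HH$. The example to keep in mind is $T(P)=D(x,P)$.

\begin{definition}\label{def:regular}
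Let $\cG\subset\cP$ be convex and weakly open, for instance $\cG=\cP$. A functional $T:\cP\to\RR$ is \emph{regular on $\cG$} if it has the following properties.
\begin{itemize}
\item[R-1.] \emph{Invariance.} $T(UP)=T(P)$ for every bijective isometry $U$ of $\HH$ that fixes $x$.
\item[R-2.] \emph{Bounded influence.} For some $L<\infty$, $|T(P)-T(Q)|\le L\|P-Q\|_{TV}$ for all $P,Q\in\cG$.
\item[R-3.] \emph{Non-triviality.} There are two laws in $\cG\cap\cM$ at which $T$ is weakly continuous and takes different values.
\end{itemize}
\end{definition}

A functional defined only on an isometry invariant set of laws is extended by zero. Our first theorem uses R-1 but not R-2 or R-3. Let $\cP_{2m}$ be the set of laws with $\EE\|X\|^{2m}<\infty$, equipped with the Wasserstein metric of order $2m$.

\begin{theorem}\label{thm:char}\emph{[What $m$ points reveal].}
Let $m\ge1$, and let $T:\cP_{2m}\to\RR$ be continuous and satisfy R-1. The following are equivalent.
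\begin{itemize}
\item[(a)] $T(P)=T(Q)$ whenever $P,Q\in\cP_{2m}$ are carried by $\WW$ and $P\sim_mQ$.
\item[(b)] $T(P)$ depends on $P$ only through the function $\Phi_P(y)=\EE\|X-y\|^{2m}$, $y\in\HH$.
\end{itemize}
\end{theorem}

For $m=1$ this says that $T$ is a function of the mean curve and the total variance. The next theorem measures how far a robust functional must be from being identified.

\begin{theorem}\label{thm:lower}\emph{[Universal lower bound].}
Let $T$ be regular on $\cG$, let $\kappa$ be as in \eqref{eq:threshold}, and put
\[
\omega_m=\sup\{|T(P)-T(Q)|:P,Q\in\cG\cap\cM,\ P\sim_mQ\}.
\]
There is $c>0$ such that, for infinitely many $m$ and for all $n$,
\[
2\,\cR_{n,m}(T,\cG\cap\cM)\ \ge\ \omega_m\ \ge\ c^m\,m^{-\kappa m}.
\]
\end{theorem}

\subsection{Discussion of the conditions}

\subsubsection{Discussion of R-1. Invariance.}
R-1 is weaker than P-1, since it involves no change of scale. It therefore holds for the $h$-depth of Cuevas, Febrero and Fraiman (2007). It cannot be omitted. The functional $\EE\int\cos\{X(v)-x(v)\}\,dv$ satisfies R-2 and R-3, and is the expectation of the bounded statistic $e^{\sigma^2/2}\cos\{Y_{11}-x(V_{11})\}$. Our arguments use rotations, and we make no claim for the supremum metric.

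\subsubsection{Discussion of R-2. Bounded influence.}
R-2 says that a fraction $\epsilon$ of outliers changes the depth by $O(\epsilon)$. It is needed only on $\cG$, which may be an arbitrarily small ball. It cannot be replaced by P-6. Indeed, the laws of $\|X-x\|$ for $P\in\cM$ form a weakly compact set on which the second moment is continuous. By Tietze's theorem, there is a weakly continuous invariant functional that equals $\EE\|X-x\|^2$ on $\cM$. One point per curve estimates it on $\cM$ at the root-$n$ rate.

\subsubsection{Discussion of R-3. Non-triviality.}
Under P-6, R-3 only asks that the depth of $x$ be non-constant on $\cG\cap\cM$. It also admits the spatial depth $1-\|\EE\{(X-x)/\|X-x\|\}\|$ (Chakraborty and Chaudhuri, 2014), which is weakly continuous at laws with no atom at $x$. The $h$-depth and the spatial depth are both regular on $\cP$.

\subsection{Implications for applications}

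The laws compared in Theorem \ref{thm:lower} have the same marginals at every set of $m$ points. The bound therefore holds for any design and any measurement noise that are independent of the curves. No improvement in smoothing or in pooling across curves can remove it. A sparse-data method that estimates a regular depth consistently must rely on further assumptions about the law, such as Gaussianity.

The results also reach beyond depth. If $z(P)$ is an isometry equivariant measure of location, then $\|z(P)-x\|$ satisfies R-1. So do invariant measures of dispersion and the eigenvalues of equivariant scatter operators. Each is subject to Theorem \ref{thm:lower} wherever it satisfies R-2 and R-3.

\section{A depth that attains the bound}\label{sec:upper}

\subsection{The construction}

We use the joint estimator of location and scale of Huber (1964), with a loss function that is entire of exponential type. Put
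\[
q(r)=\int_{-1}^1\Bigl(\frac{\sin(r+u)}{r+u}\Bigr)^4du,\qquad \rho''=q,\qquad \rho(0)=\rho'(0)=0.
\]
The function $q$ is even and entire, with $|q(\zeta)|\le Ce^{4|\zeta|}$. On $\RR$ it is positive and $O(r^{-4})$, and all its derivatives are bounded. Hence $\rho'$ is bounded, and $\chi(r)=r\rho'(r)-\rho(r)=\int_0^ruq(u)\,du$ increases to a finite limit $\chi_\infty$. Cauchy's estimates give
\begin{equation}\label{eq:coef}
\rho(r)=\sum_{k\ge1}\rho_kr^{2k},\qquad|\rho_k|\le C^k/(2k)!.
\end{equation}
Let $\cP^\circ$ be the set of laws all of whose atoms have mass below $1/2$. For $P\in\cP^\circ$, let $\theta_P=(z_P,s_P)$ minimise
\[
F_P(z,s)=\EE\bigl\{s\rho(\|X-z\|/s)-\rho(\|X\|)\bigr\}+s\chi_\infty/2
\]
over $\HH\times(0,\infty)$, and define
\[
D_*(x,P)=\bigl(1+\|x-z_P\|^2/s_P^2\bigr)^{-1}.
\]
The definition needs no moments and does not involve $\beta$, $\gamma$ or $B$.

\subsection{A property-wise analysis}

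\begin{theorem}\label{thm:props}\emph{[Defining properties].}
The set $\cP^\circ$ is weakly open. On it, $\theta_P$ exists, is unique and is locally Lipschitz for $d_{BL}$, and $D_*$ satisfies P-1, P-2, P-3, P-4 and P-6. Moreover, $D_*(x,\cdot)$ is regular on every sufficiently small open $d_{BL}$-ball about a law in $\cM\cap\cP^\circ$.
\end{theorem}

Some restriction on the laws is unavoidable. If P-1 and P-6 held everywhere, shrinking $P$ towards $x$ would give $D(x,P)=D(x,\delta_x)$ for all $P$. Nor can P-5 be added to P-1. For a law on a segment through the origin, the shrinking map of P-5 agrees on that segment with a similarity of $\HH$. P-1 then forces equality where P-5 demands strict inequality.

\begin{theorem}\label{thm:upper}\emph{[Upper bound].}
Let $\cK\subset\cM\cap\cP^\circ$ be weakly compact and let $R<\infty$. For all $n$ and all sufficiently large $m$, there is an estimator $\widehat D$, based on \eqref{eq:data} and allowed to depend on $\cK$, such that
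\[
\sup_{P\in\cK}\EE_P\sup_{\|x\|_\WW\le R}|\widehat D(x)-D_*(x,P)|\le Cn^{-1/2}+m^{-(\kappa-\epsilon_m)m}.
\]
Here $C$ does not depend on $n$ or $m$, and $\epsilon_m\to0$ does not depend on $n$.
\end{theorem}

\begin{corollary}\label{cor:threshold}\emph{[Sharp threshold].}
Let $m_n\sim a\log n/\log\log n$ with $a>0$.
\begin{itemize}
\item[(i)] If $T$ is regular on $\cG$, then $\cR_{n,m_n}(T,\cG\cap\cM)\ge n^{-a\kappa-o(1)}$ along a subsequence. In particular, the risk is not $O(n^{-1/2})$ if $a<1/(2\kappa)$.
\item[(ii)] If $x\in\WW$ and $\cK$ is as in Theorem \ref{thm:upper}, then $\cR_{n,m_n}(D_*(x,\cdot),\cK)\le Cn^{-1/2}+n^{-a\kappa+o(1)}$. In particular, the risk is $O(n^{-1/2})$ if $a>1/(2\kappa)$.
\end{itemize}
\end{corollary}

Both parts apply to $D_*$ on the same class, by taking a small ball $\cG$ as in Theorem \ref{thm:props} and $\cK=\overline\cG\cap\cM$. Table \ref{tab} summarises the comparison. We do not determine the exact requirements of the $h$-depth or the spatial depth. The corollary shows that, to first order, neither they nor any future regular depth can require fewer points than $D_*$.

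\begin{table}[h]
\caption{Points per curve needed for root-$n$ estimation at a curve $x\in\WW$.}\label{tab}
\begin{center}
\begin{tabular}{|l|ccc|}
\hline
Functional & R-1 & R-2 & Points per curve\\
\hline
$\EE\|X-x\|^2$ & yes & no & $1$\\
$\EE\int\cos\{X(v)-x(v)\}\,dv$ & no & yes & $1$\\
$h$-depth, spatial depth & yes & yes & at least $(1+o(1))m_n^*$\\
$D_*$, locally on $\cP^\circ$ & yes & yes & $(1+o(1))m_n^*$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Proofs}\label{sec:proofs}

Constants $C,c>0$ may change from line to line, but never depend on $k$, $m$ or $n$. Smooth means infinitely differentiable on $\cV$. The signed and complex measures in the lemmas below live on finite dimensional spaces of smooth functions. On such a space, $\partial_b$ denotes the distributional derivative in the direction $b$.

A \emph{plane} $\Pi$ is the span of two smooth orthonormal functions $e_1,e_2$. Let $R_\phi$ rotate $\Pi$ through the angle $\phi$ and fix $\Pi^\perp$. The isometry $U_\phi y=x+R_\phi(y-x)$ fixes $x$. Since $U_\phi y-y\in\Pi$, it preserves smoothness, and $\|U_\phi y\|_\WW\le C(1+\|y\|_\WW)$. We write
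\[
\partial_1=\partial_{e_1},\qquad\partial_2=\partial_{e_2},\qquad\partial_\pm=\partial_1\pm\ii\partial_2,\qquad [\mu]_a=\int\exp(a\|y\|_\WW^\gamma)\,d|\mu|(y).
\]

\begin{definition}
A finite measure $\mu$, signed or complex, is \emph{$k$-null} if its image under $y\mapsto(y(v_1),\dots,y(v_k))$ vanishes for all $v_1,\dots,v_k\in\cV$. A signed measure $\mu$ is a \emph{$k$-move} of angle $|\phi|$ if $U_\phi\mu$ is $k$-null for a rotation in some plane.
\end{definition}

A move has total mass zero. If two laws differ by a multiple of a $k$-move, then after a rotation they are related by $\sim_k$.

\begin{lemma}\label{lem:plane}
Fix a plane $\Pi$, $\phi_0\in(0,1]$ and $a\ge0$. Let $k\ge1$, and let $\lambda$ be a complex measure all of whose derivatives along $\Pi$ are finite measures. Then $\re\partial_+^{k+1}\lambda$ is a sum of at most $C^k$ $k$-moves $\mu$, with rotations in $\Pi$ of angle at most $\phi_0$, each satisfying
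\begin{equation}\label{eq:movebound}
[\mu]_a\le C^kk^{(1+\beta/d-1/\gamma)k}\max_{r_1+r_2\le k+1}k^{-(1-1/\gamma)(r_1+r_2)}\,[\partial_1^{r_1}\partial_2^{r_2}\lambda]_{2^\gamma a}.
\end{equation}
The constant $C$ does not depend on $\lambda$. If $\lambda$ has compact support, so do the moves.
\end{lemma}

\begin{proof}[\scshape Proof of Lemma \ref{lem:plane}]
\emph{The bumps.} Choose a cube in $\cV$ on which $|e_1|$ is bounded away from zero. In it place $2k+1$ disjoint cubes of side comparable to $k^{-1/d}$. Let $b_i$ be a fixed non-negative smooth bump, rescaled to the $i$th cube and multiplied by $k^{1/\gamma-\beta/d}$. The $b_i$ are orthogonal in $\WW$, and $\|b_i\|_\WW^2\le Ck^{2/\gamma-1}$. With $\zeta_i=\langle b_i,e_1\rangle+\ii\langle b_i,e_2\rangle$, we have
\begin{equation}\label{eq:bumps}
\Bigl\|\sum_it_ib_i\Bigr\|_\WW^\gamma\le Ck\quad(0\le t_i\le1),\qquad c\le k^{1+\beta/d-1/\gamma}|\zeta_i|\le C.
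\end{equation}
Let $A_i$ be the uniform law on the segment from $0$ to $b_i$, so that $\partial_{b_i}A_i=\delta_0-\delta_{b_i}$. For $J\subset\{1,\dots,2k+1\}$, let $K_J$ be the convolution of the measures $A_i$, $i\in J$, and $\delta_0-A_i$, $i\notin J$. Then $\sum_JK_J=\delta_0$. It suffices to treat each of the $2^{2k+1}$ terms $\re\partial_+^{k+1}(K_J*\lambda)$.

\emph{The case $|J|\le k$.} Given $k$ points, some $b_i$ with $i\notin J$ vanishes at all of them. The evaluation map then sends $\delta_0-A_i$ to the zero measure. As this map is linear, it respects convolution. The term is therefore itself $k$-null.

\emph{The case $|J|>k$.} Choose $I\subset J$ with $|I|=k+1$, and set $p(\phi)=\prod_{i\in I}\partial_{R_\phi b_i}$. If $b_i^\perp$ is the component of $b_i$ orthogonal to $\Pi$, then
\[
\partial_{R_\phi b_i}=\partial_{b_i^\perp}+\tfrac12e^{\ii\phi}\zeta_i\partial_-+\tfrac12e^{-\ii\phi}\bar\zeta_i\partial_+.
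\]
Thus $e^{\ii(k+1)\phi}p(\phi)$ is a polynomial in $e^{\ii\phi}$ of degree at most $N=2k+2$. Its constant term is $\prod_{i\in I}(\bar\zeta_i/2)\,\partial_+^{k+1}$. Take the nodes $\phi_l=l\phi_0/N$, $0\le l\le N$, which satisfy $|e^{\ii\phi_l}-e^{\ii\phi_{l'}}|\ge|l-l'|\phi_0/(2N)$. Lagrange interpolation gives
\begin{equation}\label{eq:extract}
\partial_+^{k+1}=\prod_{i\in I}\frac{2}{\bar\zeta_i}\ \sum_{l=0}^Nc_l\,p(\phi_l),\qquad|c_l|\le\frac{(2N/\phi_0)^N}{l!\,(N-l)!}\le\Bigl(\frac{4e}{\phi_0}\Bigr)^N.
\end{equation}

Write $R_\phi b_i=b_i+h_i$, where $h_i\in\Pi$ and $\|h_i\|\le2|\zeta_i|\le Ck^{-(1-1/\gamma)}$. Expand $p(\phi)(K_J*\lambda)$ into $2^{k+1}$ terms, letting each $\partial_{b_i}$ act on $A_i$ and each $\partial_{h_i}$ on $\lambda$. This shows that it is a finite measure. Its image under $U_{-\phi}$ is $\prod_{i\in I}\partial_{b_i}$ applied to $U_{-\phi}(K_J*\lambda)$. The Fourier transform of that image vanishes at every linear form that annihilates some $b_i$, $i\in I$. Every linear combination of $k$ point evaluations is such a form, so the image is $k$-null. Applying \eqref{eq:extract} to $K_J*\lambda$ and taking real parts yields $N+1$ moves.

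\emph{The bound.} Each term of the above expansion is a convolution of two measures. The first has total variation at most $2^{2k+1}$ and is carried by the points $\sum t_ib_i$, $0\le t_i\le1$. The second is $\lambda$ differentiated along some of the $h_i$. Now \eqref{eq:movebound} follows from \eqref{eq:bumps}, \eqref{eq:extract}, the bound on $\|h_i\|$ and the inequality $[\mu*\mu']_a\le[\mu]_{2^\gamma a}[\mu']_{2^\gamma a}$. When $|J|\le k$, the same inequality applied to $K_J*\partial_+^{k+1}\lambda$ gives \eqref{eq:movebound} even without the term $\beta/d$.
\end{proof}

The next lemma passes from sums of signed measures to chains of laws. It allows $T$ to be nonlinear and non-differentiable.

\begin{lemma}\label{lem:path}
Let $P_0,P_1$ be laws with $P_1-P_0=\nu+\sum_j\mu_j$, where the sum is finite and each $\mu_j$ has total mass zero. Given positive integers $n_j$, put $\bar\mu=\sum_j|\mu_j|/n_j$ and $\eta=\|\bar\mu\|_{TV}$. The measures
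\begin{equation}\label{eq:path}
\frac{1}{1+\eta}\Bigl\{(1-t)P_0+tP_1+\bar\mu-\sum_j\frac{t_j}{n_j}\mu_j\Bigr\},\qquad t,t_j\in[0,1],
\end{equation}
are laws. A finite chain of them leads from $(P_0+\bar\mu)/(1+\eta)$ to $(P_1+\bar\mu)/(1+\eta)$. For each $j$, $n_j$ of its increments are multiples of $\mu_j$. The remaining increments have total variation norms summing to at most $\|\nu\|_{TV}$.
\end{lemma}

\begin{proof}[\scshape Proof of Lemma \ref{lem:path}]
The measures \eqref{eq:path} are non-negative and have mass one. Let $t$ increase from $0$ to $1$, and let each $t_j$ increase from $0$ at speed $n_j$. Whenever some of the $t_j$ reach $1$, reset them to $0$ one at a time. Between resets the law moves with velocity $\nu/(1+\eta)$. The variable $t_j$ is reset $n_j$ times, the last time at $t=1$, and each reset adds a multiple of $\mu_j$.
\end{proof}

\begin{proof}[\scshape Proof of Theorem \ref{thm:char}]
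Since $\Phi_P(y)=\int_{\cV^m}\EE\prod_{j\le m}\{X(v_j)-y(v_j)\}^2dv$, (b) implies (a). Assume (a), and let $\Phi_P=\Phi_Q$.

\emph{Step 1. Moments.} Let $\cL_m$ be the span of all products of at most $m$ of the functions $y\mapsto\|y\|^2$ and $y\mapsto\langle y,h\rangle$, $h\in\HH$. Let $u_1,u_2,\dots$ be an orthonormal basis of smooth functions. By dominated convergence, $\Phi_P(y+su_l)\to\EE(\|X-y\|^2+s^2)^m$ as $l\to\infty$. Hence $\EE(\|X\|^2-2\langle X,y\rangle+t)^m$ is the same under $P$ and $Q$ for all $y$ and all $t\ge\|y\|^2$, and so for all real $t$. By polarisation, $P$ and $Q$ agree on $\cL_m$.

\emph{Step 2. Reduction to finite dimension and compact support.} Let $\pi_r$ be the projection on the span of $u_1,\dots,u_r$, $r\ge2$, and let $\varepsilon$ be an independent random sign. Put
\[
X^{(r)}=\pi_rX+\varepsilon\|X-\pi_rX\|\,u_{r+1}.
\]
Then $\|X^{(r)}\|=\|X\|$, and $X^{(r)}\to X$ in $2m$th mean. Odd powers of the last coordinate average to zero. Its $2l$th power is $(\|X\|^2-\sum_{i\le r}\langle X,u_i\rangle^2)^l$, which belongs to $\cL_{2l}$. So the laws of $X^{(r)}$ under $P$ and $Q$ still agree on $\cL_m$.

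A finite measure on Euclidean space with finite moments up to order $2m$ shares those moments with some finitely supported positive measure (Tchakaloff's theorem; Bayer and Teichmann, 2006). Make this replacement for the part of each law outside a ball. As the ball grows, the modified laws converge weakly and keep their $2m$th moment, so they converge in $\cP_{2m}$. By continuity of $T$, we may thus assume that $P$ and $Q$ have compact support in a space $E$ of smooth functions with $3\le\dim E<\infty$.

\emph{Step 3. An algebraic fact.} This step is known in the theory of apolarity (see Flavi, 2023), and for $m=1$ it parallels the description of orthogonally additive functions by Gudder and Strawther (1975). We include the argument. Let $\mathcal I$ be the ideal of complex constant coefficient operators on $E$ generated by the operators $\partial_+^{m+1}$ of all planes in $E$. Extend the inner product bilinearly to the complexification of $E$, and denote it by a dot. The non-zero vectors $z$ with $z\cdot z=0$ are exactly the positive multiples of the vectors $e_1+\ii e_2$ with $e_1,e_2$ orthonormal.

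Suppose that $f\ne0$ is a homogeneous polynomial annihilated by all the generators. Write $f(y)=(y\cdot y)^jh(y)$, with $h$ not divisible by $y\cdot y$. As $y\cdot y$ is irreducible, the Nullstellensatz gives $z\neq0$ with $z\cdot z=0$ and $h(z)\ne0$. If $y\cdot z\ne0$, the polynomial $t\mapsto f(y+tz)$ has degree exactly $j+\deg h$. Hence $j+\deg h\le m$, and $f$ lies in the complex span of $\cL_m$.

The pairing between homogeneous operators and homogeneous polynomials of the same degree is non-degenerate. A polynomial orthogonal to the corresponding part of $\mathcal I$ is annihilated by the generators. Therefore $\mathcal I$ contains every homogeneous operator of degree $l$ that annihilates the homogeneous members of $\cL_m$ of degree $l$. In particular, it contains all homogeneous operators of degree $2m+1$.

\emph{Step 4. Conclusion.} Integrating Taylor's formula against $P-Q$ gives
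\[
P-Q=\sum_{l\le2m}p_l(\partial)\delta_0+\sum_{|\alpha|=2m+1}\partial^\alpha\nu_\alpha,
\]
where $p_l$ is homogeneous of degree $l$ and each $\nu_\alpha$ is a compactly supported measure. On homogeneous polynomials of degree $l$, the distribution $p_l(\partial)\delta_0$ acts as $P-Q$ does. By Step 3, all the operators displayed belong to $\mathcal I$.

Let $\Gamma$ be a law with an infinitely differentiable, compactly supported density on $E$. Then $(P-Q)*\Gamma$ is a finite sum of terms $\re\partial_+^{k+1}\lambda$ with $k=m$, for various planes, where each $\lambda$ has an infinitely differentiable, compactly supported complex density. By Lemma \ref{lem:plane}, it is a finite sum of compactly supported $m$-moves. Apply Lemma \ref{lem:path} to $P*\Gamma$ and $Q*\Gamma$ with $\nu=0$. By R-1 and (a), $T$ is constant along the chain. Letting all $n_j\to\infty$ gives $T(P*\Gamma)=T(Q*\Gamma)$. Shrinking $\Gamma$ to $\delta_0$ gives $T(P)=T(Q)$.
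\end{proof}

The proof of Theorem \ref{thm:lower} needs a probability density $g$ on $\RR$ with
\begin{equation}\label{eq:GS}
|g^{(j)}(u)|\le C^{j+1}j^{(1-1/\gamma)j}\exp(-c|u|^\gamma),\qquad j\ge0,\ u\in\RR.
\end{equation}
For $\gamma=2$ the normal density will do. For every $\gamma>1$, a non-zero function satisfying \eqref{eq:GS} exists (Gelfand and Shilov, 1968, Chapter IV, Section 8). By Leibniz's rule, its normalised squared modulus is such a density. Rescaling $g$ towards the origin preserves \eqref{eq:GS} and makes $c$ as large as we wish.

\begin{lemma}\label{lem:bernstein}
Let $g$ be a density satisfying \eqref{eq:GS}, let $\tau,\epsilon>0$ and put $A=\tau/\epsilon$. For every $m$ there are finitely many real numbers $c_j$, $j>2m$, with $|c_j|\le A^j$ and
\[
\int\Bigl|g(u-\tau)-g(u)-\sum_{j>2m}c_jg^{(j)}(u)\Bigr|\,du\le2\epsilon.
\]
\end{lemma}

\begin{proof}[\scshape Proof of Lemma \ref{lem:bernstein}]
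The admissible sums form a symmetric convex subset of $\mathbb{L}_1(\RR)$. If the claim fails, the Hahn--Banach theorem gives a measurable $f$ with $|f|\le1$ such that $F(t)=\int f(u)g(u-t)\,du$ satisfies
\[
F(\tau)-F(0)>\epsilon+\sum_{j>2m}A^j|F^{(j)}(0)|.
\]
By \eqref{eq:GS}, $F$ extends to an entire function, and $|F|\le1$ on $\RR$. The display gives $|F^{(j)}(0)|\le2A^{-j}$ for $j>2m$, so $F$ has exponential type at most $1/A$. Bernstein's inequality states that an entire function of exponential type at most $b$, bounded by one on $\RR$, has derivative bounded by $b$ on $\RR$ (Boas, 1954, Chapter 11). Hence $F(\tau)-F(0)\le\tau/A=\epsilon$, a contradiction.
\end{proof}

\begin{proof}[\scshape Proof of Theorem \ref{thm:lower}]
The first inequality follows from the triangle inequality, since $P\sim_mQ$ makes the data identically distributed. We prove the second.

\emph{Step 1. Two simple laws.} Every law in $\cM$ is a weak limit of laws $N^{-1}\sum_{i\le N}\delta_{y_i}$ with smooth $y_i$ and $N^{-1}\sum w(y_i)<2$. To see this, mix the law with a small multiple of $\delta_0$, take the empirical measure of a large sample, and approximate the atoms in $\WW$ by smooth functions. Apply this, with the same $N$, to the two laws in R-3. Call the atoms $y_i$ and $y_i'$; we may assume that $\tau_i=\|y_i'-y_i\|>0$.

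For each $i$ choose a plane $\Pi_i$ with $e_1=(y_i'-y_i)/\tau_i$. Fix $a$ such that $w(U_\phi y)\le C\exp(a\|y\|_\WW^\gamma)$ for all $y$ and all rotations in these $N$ planes. Let $\Gamma_i$ be the law of $y_i+u_1e_1+u_2e_2$, where $u_1,u_2$ are independent with density $g$, and let $\Gamma_i'$ be its translate by $\tau_ie_1$. Put
\[
P_0=N^{-1}\sum_i\Gamma_i,\qquad P_1=N^{-1}\sum_i\Gamma_i'.
\]
We take the approximations close enough, and then $g$ concentrated enough, to ensure the following. Both $P_0$ and $P_1$ belong to $\cG$ and give $w$ an integral below $2$. By R-3, $\delta=|T(P_1)-T(P_0)|>0$. By \eqref{eq:GS},
\begin{equation}\label{eq:Gamma}
[\partial_1^{r_1}\partial_2^{r_2}\Gamma_i]_{2^\gamma a}\le C^{r+1}r^{(1-1/\gamma)r},\qquad r=r_1+r_2.
\end{equation}

\emph{Step 2. Room to move.} The segment between $P_0$ and $P_1$ is a compact subset of $\cG$. By dominated convergence, there is $\phi_0\in(0,1]$ such that its images under rotations of angle at most $\phi_0$ in the planes $\Pi_i$ form a compact subset of $\cG$ on which $\sup\int w\,dP<2$. A law \eqref{eq:path} is dominated by $(1-t)P_0+tP_1+2\bar\mu$, and lies within $3\eta$ of the segment in total variation. Hence there is $\eta_0>0$ with the following property. If $[\bar\mu]_a\le\eta_0$, then all the laws \eqref{eq:path}, and their images under these rotations, belong to $\cG\cap\cM$.

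\emph{Step 3. Decomposition into moves.} Put $\epsilon=\delta/(8L)$ and let $m\ge1$. Applying Lemma \ref{lem:bernstein} to the coordinate $u_1$ gives
\[
P_1-P_0=\nu+N^{-1}\sum_i\sum_{j>2m}c_{ij}\,\partial_1^j\Gamma_i,\qquad\|\nu\|_{TV}\le2\epsilon,\quad|c_{ij}|\le C^j.
\]
The sums are finite, and derivatives of $\Gamma_i$ refer to the plane $\Pi_i$. Write $j=2k+1$ or $j=2k+2$, so that $k\ge m$. Expand $\partial_1^{2k+1}=2^{-2k-1}(\partial_++\partial_-)^{2k+1}$ and pair conjugate terms to obtain
\[
\partial_1^j\Gamma_i=\re\partial_+^{k+1}\lambda,\qquad\lambda=2^{-2k}\sum_{l=0}^k\binom{2k+1}{l}\partial_+^{k-l}\partial_-^l\partial_1^{j-2k-1}\Gamma_i.
\]
The derivatives defining $\lambda$ have order at most $k+1$. By \eqref{eq:Gamma}, the maximum in \eqref{eq:movebound} is at most $C^kk^{(1-1/\gamma)k}$. Note that $(1+\beta/d-1/\gamma)+(1-1/\gamma)=\kappa$. Lemma \ref{lem:plane} therefore writes $P_1-P_0-\nu$ as a finite sum of moves of angle at most $\phi_0$. For each $k\ge m$ the sum contains at most $C_1^k$ $k$-moves, each with
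\[
[\mu]_a\le C_1^kk^{\kappa k}.
\]
The constant $C_1\ge1$ does not depend on $m$.

\emph{Step 4. The chain.} In Lemma \ref{lem:path}, assign the integer $\lceil(2C_1^2)^kk^{\kappa k}\rceil$ to each $k$-move. Then $[\bar\mu]_a\le\sum_{k\ge m}2^{-k}$. For all large $m$, Step 2 applies, and by R-2 the values of $T$ at the two ends of the chain differ by at least $\delta/2$.

Consider an increment that is a multiple of a $k$-move. After a rotation, its two ends lie in $\cG\cap\cM$ and are related by $\sim_k$. By R-1, this increment changes $T$ by at most $\omega_k$. By R-2, the remaining increments together change $T$ by at most $2L\epsilon=\delta/4$. With $C_2=4C_1^3$ we conclude that
\[
\sum_{k\ge m}C_2^kk^{\kappa k}\omega_k\ge\delta/4\qquad\text{for all large }m.
\]
So the series diverges, and its $k$th term exceeds $2^{-k}$ infinitely often. The theorem follows with $c=1/(2C_2)$.
\end{proof}

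\begin{proof}[\scshape Proof of Theorem \ref{thm:props}]
\emph{Openness.} Let $P_l\to P$ with $P_l\{y_l\}\ge1/2$. By tightness, a subsequence of $(y_l)$ has a limit $y$, and then $P\{y\}\ge1/2$. So $\cP^\circ$ is open.

\emph{Existence.} Put $G(y,s)=s\rho(\|y\|/s)$ and $G(y,0)=\rho'(\infty)\|y\|$. This function is convex and positively homogeneous on $\HH\times[0,\infty)$. It is Lipschitz because $\rho'$ and $\chi$ are bounded. For $\theta=(z,s)$ it follows that
\[
|G(X-z,s)-G(X,1)-G(z,s)|\le C\{1+\min(\|X\|,\|\theta\|)\}.
\]
Thus $F_P(\theta)=G(z,s)+s\chi_\infty/2+o(\|\theta\|)$ as $\|\theta\|\to\infty$, and the first two terms add up to at least $c\|\theta\|$. Being continuous, convex and coercive, $F_P$ has a minimiser in $\HH\times[0,\infty)$. Its right derivative in $s$ at $(z,0)$ is $\chi_\infty\{1/2-P(X\ne z)\}<0$, so every minimiser has $s>0$.

\emph{Derivatives.} Write $\bar X=(X-z)/s$, $r=\|\bar X\|$ and $\alpha(r)=\rho'(r)/r>0$. The gradient of $F_P$ is
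\begin{equation}\label{eq:score}
\Psi_P(\theta)=\EE\bigl(-\alpha(r)\bar X,\ \chi_\infty/2-\chi(r)\bigr).
\end{equation}
For $s$ bounded away from zero, the integrand is bounded and Lipschitz in $(X,\theta)$. The second derivative of $F_P$ in the direction $(h,t)$ is
\begin{equation}\label{eq:hess}
s^{-1}\EE\bigl\langle H(h+t\bar X),h+t\bar X\bigr\rangle,\qquad H=\alpha(r)\,\mathrm{Id}+\frac{q(r)-\alpha(r)}{r^2}\,\bar X\otimes\bar X,
\end{equation}
and $H\ge\min\{\alpha(r),q(r)\}\,\mathrm{Id}$.

A law $P\in\cP^\circ$ gives positive mass to two open balls at positive distance from each other. These masses stay bounded below on a weak neighbourhood of $P$. For $u,u'$ bounded and separated, $\|h+tu\|^2+\|h+tu'\|^2\ge c(\|h\|^2+t^2)$. It follows from \eqref{eq:hess} that $F_Q$ is strongly convex on each bounded convex set on which $s$ is bounded away from zero, uniformly for $Q$ near $P$. In particular, $\theta_P$ is unique.

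\emph{Stability.} On a small closed ball about $\theta_P$ we have $\|\Psi_Q-\Psi_{Q'}\|\le Cd_{BL}(Q,Q')$. For $Q$ near $P$, the gradient $\Psi_Q(\theta_P)$ is small, so strong convexity places $\theta_Q$ inside this ball. It then gives $\|\theta_Q-\theta_{Q'}\|\le Cd_{BL}(Q,Q')$ for $Q,Q'$ near $P$. This proves P-6. It also proves R-2 on small balls, since $d_{BL}$ is dominated by total variation.

\emph{The remaining properties.} A map as in P-1 has the form $f(y)=y_0+bUy$, with $b>0$ and $U$ a linear isometry, not necessarily onto. By \eqref{eq:score}, $\Psi_{fP}$ vanishes at $(f(z_P),bs_P)$, which is therefore $\theta_{fP}$. This gives P-1, and taking $f$ to be the reflection in a centre of symmetry gives P-2. P-3 and P-4 hold because $D_*$ is a continuous, strictly decreasing function of $\|x-z_P\|$.

Finally, an open ball about a law in $\cM$ contains a finitely supported law with $\int w\,dP<2$, by Step 1 of the proof of Theorem \ref{thm:lower}. Its translates by small constant functions remain in the ball and in $\cM$. They have the same scale and translated centres, so they do not all give $x$ the same depth. This is R-3.
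\end{proof}

For Theorem \ref{thm:upper}, regard $\HH$ as a subspace of the dual $\WW^*$. The point evaluations $\mathrm{ev}_v$, $v\in\cV$, form a bounded subset of $\WW^*$. Define
\[
Z=(1,X,\|X\|^2)\in\RR\times\WW^*\times\RR,\qquad M_k=\EE Z^{\otimes k},
\]
with the Hilbert norm on tensor powers. We estimate $M_k$ by expanding about a pilot estimate and estimating polynomials without bias, two standard devices (see Nemirovski, 2000). Here they are applied within each curve.

\begin{lemma}\label{lem:moments}
Let $m$ be large, $\ell=m-\lceil m/\log m\rceil$ and $N=\lfloor(m/\log^3m)^{1/d}\rfloor$. There are estimators $\widehat M_k$, $k\ge1$, such that for all $P\in\cM$,
\[
\EE\|\widehat M_k-M_k\|\le C^k(k^{2/\gamma}+k)^kn^{-1/2}+C^kk^{2k/\gamma}N^{-\beta\ell}\,\mathbf 1\{k>\ell\}.
\]
\end{lemma}

\begin{proof}[\scshape Proof of Lemma \ref{lem:moments}]
\emph{The pilot.} Let $p$ be the dimension of the space of polynomials of degree below $\beta$ in $d$ variables. Fix $p$ disjoint small balls in the unit cube such that interpolation by these polynomials, at any one point from each ball, is possible with uniformly bounded Lagrange basis. Split $\cV$ into $N^d$ equal cubes and copy the balls into each. Call a curve \emph{good} if every copy contains one of its first $m-\ell$ design points. This event depends only on the design. Its probability $\pi$ is known, and $\pi\ge1-pm\exp(-c\log^2m)\ge1/2$.

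Consider a good curve, and suppose first that $\sigma=0$. Take the first design point in each ball as a node, and let $\widetilde X$ be the piecewise polynomial interpolant. Then $\|\widetilde X\|^2$ is at most $C$ times the average squared modulus of the values at the nodes. Also $\|X-\widetilde X\|\le CN^{-\beta}\|X\|_\WW$, by the Bramble--Hilbert lemma and scaling (Brenner and Scott, 2008, Chapter 4). Thus $\widetilde Z=(1,\widetilde X,\int\widetilde X^2)$ satisfies
\begin{equation}\label{eq:pilot}
\|\widetilde Z\|\le C(1+\|X\|_\WW)^2,\qquad\|Z-\widetilde Z\|\le CN^{-\beta}(1+\|X\|_\WW)^2.
\end{equation}

\emph{The correction.} Relabel the last $\ell$ design points as $V_1,\dots,V_\ell$, and put $Z_j=(1,X(V_j)\mathrm{ev}_{V_j},X(V_j)^2)$. Given $X$ and the other design points, these are independent with mean $Z$. For $I\subset\{1,\dots,k\}$ with $|I|\le\ell$, form the tensor product that has $Z_1-\widetilde Z,\dots,Z_{|I|}-\widetilde Z$ in the positions $I$ and $\widetilde Z$ elsewhere. Let $S_k$ be the sum of these tensors.

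The conditional mean of $S_k$ is the expansion of $\{\widetilde Z+(Z-\widetilde Z)\}^{\otimes k}$ without the terms that have more than $\ell$ factors $Z-\widetilde Z$. For $k\le\ell$ nothing is omitted. For $k>\ell$, \eqref{eq:pilot} bounds the omitted part by $C^kN^{-\beta\ell}(1+\|X\|_\WW)^{2k}$. On $\cM$ we have $\EE(1+\|X\|_\WW)^{2k}\le C^kk^{2k/\gamma}$. The bias is thus bounded by the second term in the lemma.

\emph{Noise and variance.} Given the design, $S_k$ is a polynomial in the $m$ values of $X$. For $\sigma>0$, evaluate this polynomial at $Y_j+\ii\sigma\xi_j'$, where the $\xi_j'$ are auxiliary independent standard normal variables. Since $\EE(\xi+\ii\xi')^l=0$ for all $l\ge1$, its mean is unchanged. Each substituted value has modulus at most $C\|X\|_\WW+\sigma|\xi_j+\ii\xi_j'|$. By Minkowski's inequality, the norm of each factor in $S_k$ therefore has $2k$th moment at most $\{C(k^{2/\gamma}+k)\}^{2k}$. There are at most $2^k$ terms, so H\"older's inequality gives $(\EE\|S_k\|^2)^{1/2}\le C^k(k^{2/\gamma}+k)^k$.

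Averaging over the $\xi_j'$ makes $S_k$ a real-valued tensor statistic and does not increase this bound. Let $\widehat M_k$ be the sum of these statistics over the good curves, divided by $n\pi$. Independence of the curves gives the first term in the lemma.
\end{proof}

\begin{proof}[\scshape Proof of Theorem \ref{thm:upper}]
All constants are uniform over $P\in\cK$.

\emph{The parameter set.} By Theorem \ref{thm:props} and compactness, $\|z_P\|$, $s_P$ and $1/s_P$ are bounded. At $\theta_P$, the quantity $\EE\alpha(r)$ is therefore bounded below. By \eqref{eq:score}, $z_P=\EE\{\alpha(r)X\}/\EE\alpha(r)$, so $\|z_P\|_\WW$ is bounded too. Thus every $\theta_P$ lies in a set
\[
\Theta=\{(z,s):\|z\|_\WW\le C_0,\ C_0^{-1}\le s\le C_0\}.
\]
By the proof of Theorem \ref{thm:props} and compactness, $F_P$ is uniformly strongly convex on $\Theta$ for the norm of $\HH\times\RR$.

\emph{Estimating the gradient.} Let $\|\cdot\|_*$ be the norm of $\WW^*\times\RR$. Both $\bar X\in\WW^*$ and $r^2=(\|X\|^2-2\langle X,z\rangle+\|z\|^2)/s^2$ are linear functions of $Z$, with norms bounded uniformly over $\theta\in\Theta$. Moreover,
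\[
\alpha(r)\bar X=\sum_{k\ge1}2k\rho_kr^{2k-2}\bar X,\qquad\chi(r)=\sum_{k\ge1}(2k-1)\rho_kr^{2k}.
\]
By \eqref{eq:coef}, we can write $\Psi_P(\theta)=(0,\chi_\infty/2)+\sum_{k\ge1}\Lambda_k(\theta)M_k$, where the $\Lambda_k(\theta)$ are known linear maps into $\WW^*\times\RR$ of norm at most $C^k/(2k)!$. The series converges absolutely because $\gamma>1$. Define $\widehat\Psi$ by substituting $\widehat M_k$ for $M_k$, and put
\[
\Delta=n^{-1}+\sup_{\theta\in\Theta}\|\widehat\Psi(\theta)-\Psi_P(\theta)\|_*.
\]
Since $\max(2/\gamma,1)<2$, Lemma \ref{lem:moments} gives
\begin{equation}\label{eq:Delta}
\EE\Delta\le Cn^{-1/2}+N^{-\beta\ell}\sum_{k>\ell}C^kk^{-(2-2/\gamma)k}\le Cn^{-1/2}+m^{-(\kappa-o(1))m}.
\end{equation}
The last step uses $\ell\sim m$ and $\log N\sim d^{-1}\log m$.

\emph{Solving the equation.} Almost surely the series for $\widehat\Psi$ converges uniformly on $\Theta$, so $\widehat\Psi$ is continuous for the norm of $\WW\times\RR$. Let $\widehat\theta=(\widehat z,\widehat s)$ be the first element of a fixed dense sequence in $\Theta$ at which $\|\widehat\Psi\|_*$ is within $1/n$ of its infimum. As $\Psi_P(\theta_P)=0$, we get $\|\Psi_P(\widehat\theta)\|_*\le2\Delta$. Strong convexity and the boundedness of $\Theta$ in $\WW\times\RR$ give
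\begin{equation}\label{eq:quad}
c\|\widehat\theta-\theta_P\|^2\le\langle\Psi_P(\widehat\theta),\widehat\theta-\theta_P\rangle\le C\Delta.
\end{equation}

Let $A$ be the Hessian of $F_P$ at $\theta_P$. On $\Theta$, the second derivatives of the integrand in \eqref{eq:score} are bounded by a polynomial in $\|X\|$. Taylor's formula and \eqref{eq:quad} therefore give $\|\Psi_P(\widehat\theta)-A(\widehat\theta-\theta_P)\|\le C\Delta$, and hence $\|A(\widehat\theta-\theta_P)\|_*\le C\Delta$.

The operator $A$ is self-adjoint with bounded inverse on $\HH\times\RR$. Its inverse is also bounded on $\WW\times\RR$. Indeed, if $A(h,t)=(f,u)$, then by \eqref{eq:hess}
\[
h\,\EE\alpha(r)=s_Pf-\EE\Bigl[\Bigl\{\frac{q(r)-\alpha(r)}{r^2}\langle\bar X,h\rangle+tq(r)\Bigr\}\bar X\Bigr],
\]
so that $\|h\|_\WW\le C(\|f\|_\WW+\|h\|+|t|)\le C(\|f\|_\WW+|u|)$. By duality, $\|\widehat\theta-\theta_P\|_*\le C\Delta$.

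\emph{The depth.} It follows that $|\widehat s-s_P|\le C\Delta$. Using \eqref{eq:quad} once more, for $\|x\|_\WW\le R$,
\[
\bigl|\|x-\widehat z\|^2-\|x-z_P\|^2\bigr|\le2|\langle x-z_P,\widehat z-z_P\rangle|+\|\widehat z-z_P\|^2\le C\Delta.
\]
The estimator $\widehat D(x)=(1+\|x-\widehat z\|^2/\widehat s^{\,2})^{-1}$ thus has error at most $C\Delta$ for all such $x$. The result follows from \eqref{eq:Delta}.
\end{proof}

\begin{proof}[\scshape Proof of Corollary \ref{cor:threshold}]
We have $m_n\log m_n\sim a\log n$, so (ii) follows from Theorem \ref{thm:upper}. For (i), let $k$ run through the infinite set of integers given by Theorem \ref{thm:lower}, and let $n$ be the largest integer with $m_n\le k$. Then $m_n\le k<m_{n+1}$, so $k\log k\sim a\log n$. Since $P\sim_kQ$ implies $P\sim_{m_n}Q$, the risk is at least $\omega_k/2\ge c^kk^{-\kappa k}/2=n^{-a\kappa-o(1)}$.
\end{proof}

\section*{References}
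\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bayer, C. and Teichmann, J. (2006). The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc.} 134, 3035--3040.

Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.

Brenner, S. C. and Scott, L. R. (2008). \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed. Springer.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. \emph{Ann. Statist.} 39, 2330--2355.

Chakraborty, A. and Chaudhuri, P. (2014). The spatial distribution in infinite dimensional spaces and related quantiles and depths. \emph{Ann. Statist.} 42, 1203--1231.

Cuevas, A., Febrero, M. and Fraiman, R. (2007). Robust estimation and classification for functional data via projection-based depth notions. \emph{Comput. Statist.} 22, 481--496.

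Flavi, C. (2023). Border rank of powers of ternary quadratic forms. \emph{J. Algebra} 634, 599--625.

Gelfand, I. M. and Shilov, G. E. (1968). \emph{Generalized Functions, Volume 2}. Academic Press.

Gijbels, I. and Nagy, S. (2017). On a general definition of depth for functional data. \emph{Statist. Sci.} 32, 630--639.

Gudder, S. and Strawther, D. (1975). Orthogonally additive and orthogonally increasing functions on vector spaces. \emph{Pacific J. Math.} 58, 427--436.

Hall, P., M\"uller, H.-G. and Wang, J.-L. (2006). Properties of principal component methods for functional and longitudinal data analysis. \emph{Ann. Statist.} 34, 1493--1517.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.

Kalogridis, I., Nagy, S. and Cavazzutti, M. (2026). Robust multidimensional location estimation from discretely sampled functional data. arXiv:2611.36467.

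Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Nagy, S. and Ferraty, F. (2019). Data depth for measurable noisy random functions. \emph{J. Multivariate Anal.} 170, 95--114.

Nagy, S., Gijbels, I. and Hlubinka, D. (2016). Weak convergence of discretely observed functional data with applications. \emph{J. Multivariate Anal.} 146, 46--62.

Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1998)}, Lecture Notes in Math. 1738. Springer.

Nieto-Reyes, A. and Battey, H. (2016). A topologically valid definition of depth for functional data. \emph{Statist. Sci.} 31, 61--79.

Nieto-Reyes, A. and Battey, H. (2021). A topologically valid construction of depth for functional data. \emph{J. Multivariate Anal.} 184, 104738.

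Sguera, C. and L\'opez-Pintado, S. (2021). A notion of depth for sparse functional data. \emph{TEST} 30, 630--649.

Zhu, C. and Wang, J.-L. (2023). Testing homogeneity: the trouble with sparse functional data. \emph{J. R. Stat. Soc. Ser. B} 85, 705--731.

\endgroup
\end{document}
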